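# Learning from Group Comparisons without Knowing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider predicting games between teams of fixed size when each of $n$ players appears in only a constant number of games on average. Games are drawn independently from an arbitrary table of weights on lineups and outcomes. We assume that the weights lie between two positive constants, but impose no rank, order of interaction, link function or prior. The benchmark is belief propagation run by an oracle that knows the whole table up to the names of the players, sees $\alpha n$ games, and is told a sufficiently small constant fraction of the names. We give one algorithm that is told none of this, uses $(\alpha+\varepsilon)n$ games and $n(\log n)^{O(1)}$ time, and comes within $\varepsilon$ of the oracle's risk, uniformly over all such tables. In particular, for latent factor models with real-valued factors and outcome probabilities bounded away from zero, the accuracy of belief propagation is attainable without knowing the model.

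## 1 Introduction

Rating systems describe a team by adding up the skills of its members [2, 3]. Li, Cheng, Fujii, Hsieh and Hsieh [1] showed that interactions between teammates improve prediction. Their Factorization HOI model gives player $j$ a skill $w_j$ and a real vector $v_j$, and scores a team $I$ by
$$\sum_{j\in I}w_j+\sum_{j,q\in I}v_j^\top v_q .$$
They bound the number of games needed for small error. When the vectors have unit scale and at least $n$ teams occur, their bounds require at least order $n^2$ games.

A large online game has only a few records per player, so the latent factors cannot be recovered accurately. The relevant question is how well an efficient method can predict from $\alpha n$ games, for a given constant $\alpha$. Statistical physics proposes an answer when the model and its prior are known: the accuracy of belief propagation (BP) [4].

Two obstacles separate this answer from an algorithm. First, nobody knows the prior, the rank, or even the order of the interactions. Second, a symmetry such as $v\mapsto -v$ can make the factors invisible in every bounded neighborhood, so BP needs a few hints to get started.

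We remove both obstacles. Our contributions are as follows.

- We give a nearly linear time algorithm that matches BP with a small fraction of hints, for every table of weights bounded above and below. It uses $\varepsilon n$ extra games and loses $\varepsilon$ in risk (Theorem 1). The table may change arbitrarily with $n$.
- We deduce the same guarantee for bounded latent variable models with an arbitrary unknown prior, including Factorization HOI with noisy outcomes (Corollary 1).
- The proof shows that, although all $n$ players may be different, BP can be helped in only boundedly many essentially different directions. These directions can be found from the data.

## 2 Problem Setting

A game has $k\ge2$ seats, with $k=2L$ for two teams of size $L$. Its outcome lies in a finite set $\mathcal Y$. A **$B$-bounded table** is a function
$$\psi:[n]^k\times\mathcal Y\to[1/B,B],\qquad n^{-k}\sum_{i,y}\psi(i,y)=1 .$$
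Games are independent. Each is a pair $(i,y)$, where $i$ lists $k$ distinct players, drawn with probability proportional to $\psi(i,y)$. The table thus describes both matchmaking and outcomes.

Fix a finite set of predictions and a loss $\ell(\hat y,y)\in[0,1]$. The risk $R(f)$ of a predictor $f$ is its expected loss on a new game.

With uniform matchmaking, the flip sign model of [1] at any noise level $\rho_f\in(0,1/2)$ gives a $(1/\rho_f)$-bounded table, whatever the scores are. The logistic model gives a bounded table when the scores are bounded. Noiseless outcomes and matchmaking that forbids some lineups are not covered.

## 3 Related Work

**Beating random guessing.** Following the predictions of [4], efficient algorithms were found above the Kesten–Stigum threshold for block models [5, 6, 7] and non-uniform hypergraphs [9]. Liu, Mohanty and Raghavendra [8] treat general planted models over finite alphabets whose trivial BP fixed point is unstable. Abbe, Li and Sly [10] estimate the part of a sparse graphon that lies above the threshold. These results do not give the accuracy of BP.

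**Reaching the accuracy of BP.** This is known for two symmetric communities [11, 12], and for finitely many communities under conditions on signal strength or initialization [13, 14]. See also [15] for robust community detection. To our knowledge, no earlier result reaches this accuracy for general continuous latent variables, or uniformly over a nonparametric class of models.

**Ideas we borrow.** Competing with an oracle that knows everything but the names goes back to Robbins [17]. Vanishing fractions of revealed labels are studied in [16]. Our contraction argument follows the robust reconstruction argument of Janson and Mossel [18]. Bounding correlations by the growth of information is in the spirit of Montanari [19]. We also use held-out edges [7], sparse asymmetric matrices [20], and Maurey's sampling argument [21].

## 4 Matching Belief Propagation

### 4.1 The benchmark

With $\beta n$ games, the neighborhood of a random player looks like the following **tree of density $\beta$**. Each vertex $u$ has a hidden name $X_u\in[n]$, and the root $o$ has a uniform name. Below a vertex named $x$, games appear as a Poisson process. A game with $x$ in seat $a$, other names $z\in[n]^{k-1}$ and outcome $y$ has rate $\beta n^{1-k}\psi(x\text{ at }a,z,y)$. It creates $k-1$ children.

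Given an observation $\mathcal O$ of the tree, let $p(x\mid\mathcal O)=n\Pr(X_o=x\mid\mathcal O)$. If each participant of a new game comes with its own tree, the best possible risk is
$$\mathrm{Risk}(\mathcal O)=\mathbb E\min_{\hat y}\;n^{-k}\sum_{i,y}\psi(i,y)\,\ell(\hat y,y)\prod_{a=1}^k p(i_a\mid\mathcal O_a),\tag{1}$$
where $\mathcal O_1,\dots,\mathcal O_k$ are independent copies of $\mathcal O$.

Let $R_{\rm BP}(\psi,\alpha,\delta)$ be the value of (1) when we observe the shape, seats and outcomes of the entire tree of density $\alpha$, and each name is revealed independently with probability $\delta$. We call revealed names **hints**. BP computes exactly these posteriors, so this is its risk with the true table and unlimited iterations.

### 4.2 Main guarantee

**Theorem 1. (One Algorithm for All Bounded Tables).** Fix $k,\mathcal Y,\ell,B$ and $\alpha,\varepsilon>0$. There are $\delta>0$ and a randomized algorithm, depending only on these parameters, with the following property. Given $\lceil(\alpha+\varepsilon)n\rceil$ games from any $B$-bounded table $\psi$, it uses $n(\log n)^{O(1)}$ arithmetic operations and returns a predictor $f$ such that
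$$R(f)\le R_{\rm BP}(\psi,\alpha,\delta)+\varepsilon$$
with probability $1-o(1)$ as $n\to\infty$, uniformly in $\psi$.

Now suppose that the players have i.i.d. latent variables from any distribution on a standard Borel space. Let the table be proportional to a fixed measurable function $\Psi$ of the $k$ latent variables and the outcome, with values in $[1/B,B]$ and $\mathbb E\sum_y\Psi=1$. Define $R_{\rm BP}(\Psi,\alpha,\delta)$ as above, with latent variables in place of names.

**Corollary 1. (Unknown Latent Factor Models).** In this setting, the algorithm for $2B$-bounded tables satisfies
$$R(f)\le\lim_{\delta\downarrow0}R_{\rm BP}(\Psi,\alpha,\delta)+2\varepsilon$$
with probability $1-o(1)$.

### 4.3 The algorithm

The algorithm uses a small constant $\eta$, a constant number of stages, and a finite grid of choices for each stage. All are fixed in Section 6.1. It splits the games into:

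- a main sample of size $(\alpha+2\eta)n$, reused at every stage;
- a private sample of size $7\eta n$ for each stage;
- a validation sample of size $\eta n$.

It tries every choice in the grids. Each run carries a labeling $\lambda$ of the players by a finite alphabet, initially constant. A stage has five steps.

**1. Records.** Take $\mathrm{Poisson}(\eta n)$ private games and hand each to a uniformly random participant. A player holding exactly one game records its seat, the outcome, and the labels of the other participants in seat order. All other records are blank.

**2. Views.** Choose a density $\beta$. The depth-$r$ *view* of a player is its depth-$r$ neighborhood in the first $\lfloor\beta n\rfloor$ main games, with records shown and names erased. If this is not a tree with at most $s_0$ vertices, the view is $\bot$. For each depth in the grid, every function from $k$ views to a prediction becomes a candidate predictor.

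**3. Pair matrix.** A *pattern* $\pi$ is a view with a distinguished vertex at depth $t$. Put $\mathbf N_\pi(o,u)=1$ if the view of $o$, with $u$ distinguished, is $\pi$, and put $0$ otherwise. Choose coefficients and form
$$\sum_\pi\omega(\pi)\,\mathbf N_\pi-\frac1n\sum_\pi\omega'(\pi)\,(\mathbf N_\pi\mathbf 1)(\mathbf N_\pi^\top\mathbf 1)^\top.\tag{2}$$
Replace the second term by the average of a constant number of unbiased sparse copies, each supported on an independent uniform permutation. Call the result $\mathbf A$.

**4. Power iteration.** Choose seats $a\ne b$ and a weight $w\in[-B,B]$ that depends on the outcome and on the views of the other $k-2$ participants. From $m$ unused private games we can form
$$\frac nm\sum_{\text{games}}w\,\mathbf e_{i_a}\mathbf e_{i_b}^\top.\tag{3}$$
Make a second such choice $(a',b',w')$. Using $\lfloor\eta n\rfloor$ games for each, build $\mathbf Y_2,\mathbf Y_3$ from the first choice and $\mathbf Y_1,\mathbf Y_4$ from the second. With $q=\lceil3\log_2\log n\rceil$, put
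$$\mathbf L=\mathbf A^\top\mathbf Y_3^\top\mathbf Y_2\mathbf A\mathbf Y_1,\qquad \mathbf H=\mathbf L(\mathbf Y_4^\top\mathbf L)^{q-1}.$$
Start from a standard Gaussian vector $\xi_0$ and compute $\xi_j=\mathbf H\mathbf F_j^\top\xi_{j-1}$ for $j\le\lceil\log_2n\rceil$. Each $\mathbf F_j$ is built from the second choice, using $\lfloor n/\log^2n\rfloor$ new games.

**5. Relabeling.** Choose an iterate. Normalize it, truncate it and round it. Append its coordinates, and the views used by $w'$, to the labels.

At the end, return the candidate with the smallest validation loss. There are $(\log n)^{O(1)}$ runs, and each needs only $(\log n)^{O(1)}$ sparse matrix–vector products.

## 5 Conclusions

For bounded tables, the accuracy of BP can be reached without the model and without hints. Wherever BP with vanishing hints is Bayes optimal, our algorithm therefore comes within $\varepsilon$ of the Bayes risk for $\alpha n$ games. We do not claim that BP is always Bayes optimal. Planted parity problems suggest that no efficient method is [22]. Our constants are enormous, and obtaining a practical version remains open, as does allowing zero weights.

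## 6 Appendix: Proofs

Constants $c,C>0$ depend only on $k,|\mathcal Y|,B,\alpha$. Constants $C_1$ may also depend on other parameters fixed at that point. Both may change from line to line. **No constant or $o(1)$ term depends on $\psi$, and no constant depends on $n$.** All densities are at most $\alpha+1$.

Inner products and norms on $[n]$ use the uniform probability measure, and $\|f\|$ is the $L^2$ norm. A kernel acts by $(Gf)(x)=n^{-1}\sum_{x'}G(x,x')f(x')$. We write $\|G\|$ for its operator norm and $\|G\|_1,\|G\|_2$ for its $L^1$ and $L^2$ norms on $[n]^2$. Bold matrices act in the ordinary way.

**Side symbols.** We let every tree vertex show a symbol drawn from a finite channel $K(\cdot\mid X_u)$. Call $K$ *mild* if $K(s\mid x)\le2B^2K(s\mid x')$ for all $s,x,x'$. Write $(K\varphi)(x)=\sum_sK(s\mid x)\varphi(s)$. Let $\mathcal O^r$ be the observation to depth $r$, with symbols and without hints.

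Changing the name of a vertex that lies in $g$ games changes the likelihood by a factor of at most $C^{g+1}$. Posterior densities of one or two names are therefore bounded by such factors. The number of vertices within a fixed depth has exponential moments of every order, bounded by comparison with a fixed Poisson branching process. We use both facts freely.

**Pairs.** Let $\mu_{t,r}(\pi)$ be the expected number of depth-$t$ vertices $u$ for which $(\mathcal O^r,u)$ has isomorphism class $\pi$. Let $M=M_\pi$ be the joint posterior density of $(X_o,X_u)$, with marginals $p,p'$. Put $M^\circ=M-p\otimes p'$.

**Ports.** Fix seats $a\ne b$ and a depth. A *signature* $\tau$ consists of an outcome $y$ and an observation $\mathcal O_s$ of that depth for each other seat $s$. The measure $d\tau$ is counting measure on $y$ times the laws of independent trees. Define
$$G_\tau(x,x')=n^{2-k}\sum_z\psi(x\text{ at }a,\ x'\text{ at }b,\ z,y)\prod_sp(z_s\mid\mathcal O_s)\in[1/B,B].$$
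A *port* is a kernel $T=\int w(\tau)G_\tau\,d\tau$ with $|w|\le B$.

### 6.1 Proof of Theorem 1

We use three lemmas, whose proofs come at the end.

**Lemma 1. (Stable or Amplifiable).** There is $W_*\le C$, and for each $\psi$ an orthogonal projection $\Pi$ of rank at most $W_*$, with the following property. Given $\eta\in(0,1/2)$ and $\Gamma,\varepsilon>0$, there are $\delta>0$, a finite set of densities in $[\alpha,\alpha+2\eta]$, and a bound on depths, all independent of $n,\psi,K$. For every mild $K$, one of the following holds at one of these densities and within this bound.

**(S)** For some $r$, $\mathrm{Risk}(\mathcal O^r)\le R_{\rm BP}(\psi,\alpha,\delta)+\varepsilon/4$.

**(A)** There are $t\ge1$, $r\ge2t$, ports $T,T'$ and weights $\omega$ with $\int\omega^2d\mu_{t,r}\le1$ such that, for $\mathcal A=\int\omega M^\circ d\mu_{t,r}$, $\mathcal B=T\mathcal AT'$ and $\rho=\|\mathcal B\|$,
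$$\rho\ge\Gamma,\qquad\|\mathcal B(I-\Pi)\|\le\rho/10,\qquad\|\mathcal BK\varphi\|\le C\eta^{-1/2}\|\varphi\|_\infty\ \text{ for all }\varphi.$$

Given $\lambda$, the records in Step 1 are independent. Up to $O(1/n)$, their law is
$$K_\lambda\big((a,y,\sigma)\mid x\big)=e^{-\zeta(x)}\,\frac\eta k\,n^{1-k}\!\!\sum_{z:\lambda(z)=\sigma}\!\!\psi(x\text{ at }a,z,y),\tag{4}$$
with the remaining mass on the blank record. Here $\zeta(x)\le C\eta$ is the total mass of (4) without its exponential factor. For small $\eta$, the channel $K_\lambda$ is mild.

**Lemma 2. (Reusing the Main Sample).** Fix $\beta,\eta,m,r$, a label alphabet, and $n^{O(1)}$ uniformly bounded functions of $m$ depth-$r$ neighborhoods with names and records. Let $\lambda$ be any random labeling that may depend on the main sample, with the games used for the records independent of both. With probability $1-o(1)$, the average of each function over all $m$-tuples of players is within $o(1)$ of its expectation on $m$ independent trees of density $\beta$ with channel $K_\lambda$.

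Given the views, the matrix (3) has expectation, up to $O(1/n)$ in operator norm,
$$U(x,x')=n^{2-k}\sum_{y,z}\psi(x\text{ at }a,\ x'\text{ at }b,\ z,y)\,w(y,\text{views of }z).$$
Define $U'$ likewise from the second choice.

**Lemma 3. (Amplification).** Fix the views and a matrix $\mathbf A$ with $\sum_{o,u}\mathbf A_{ou}^2\le9n$. Suppose each row and column of $\mathbf A$ has at most $A_0$ nonzero entries, each of size at most $A_0$. Suppose $Q=U\mathbf AU'$ satisfies $\|Q\|\ge C/\eta$ for a large enough $C$. Then, with probability $1-o(1)$, one of the iterates in Step 4, normalized to $\|\xi\|=1$, satisfies
$$\|U'^*\xi\|\ge\kappa,\qquad\|QU'^*\xi\|\ge0.9\,\|Q\|\,\|U'^*\xi\|.$$
Here $\kappa>0$ depends only on $A_0,\eta$ and $k,|\mathcal Y|,B,\alpha$.

**Proof (of Theorem 1).** Use $5^{W_*}+1$ stages, and take $\eta$ small enough that all samples fit into $(\alpha+\varepsilon)n$ games.

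Call a unit vector $h$ *readable* from $\lambda$ with bound $\Theta$ if $\|K_\lambda\varphi-h\|\le1/100$ for some $\varphi$ with $\|\varphi\|_\infty\le\Theta$. Refining the labeling preserves this property.

We follow one run. At the start of stage $j$, its labeling will make unit vectors $h_1,\dots,h_{j-1}$ readable with bound $\Theta_j$, and
$$\|\Pi(h_i-h_{i'})\|\ge1/2\qquad(i\ne i').\tag{5}$$
The alphabet and $\Theta_j$ will be constants. Apply Lemma 1 to $K_\lambda$. Choose $\Gamma\ge100$ so large that $\Gamma-1$ meets the threshold in Lemma 3 and that, in case (A),
$$\|\mathcal Bh_i\|\le C\eta^{-1/2}\Theta_j+\rho/100\le\rho/50\qquad(i<j).\tag{6}$$

*Case (S).* Take the optimal rule in (1), and let it answer arbitrarily when one of the trees has more than $s_0$ vertices. For large $s_0$ this costs at most $\varepsilon/4$. The rule is one of the candidates. By Lemma 2 with $m=k$, its risk is at most $R_{\rm BP}+\varepsilon/2+o(1)$.

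*Case (A).* We first move the weights to a finite grid. Write $\mu=\mu_{t,r}$. Discard patterns and signatures that contain a tree with more than $s_0$ vertices. Then discard patterns with $\mu(\pi)<\mu_0$. By Hölder's inequality, $\mathcal A$ changes by at most
$$\mu(\text{discarded})^{1/4}\Big(\int\|M^\circ\|_2^4\,d\mu\Big)^{1/4}.$$
This change and the changes in $T,T'$ are uniformly small for large $s_0$ and small $\mu_0$.

On the remaining patterns, $\omega$ and $\omega'=\omega/\mu$ are bounded by constants. Round them and $w,w'$ to a fine grid. Denote the resulting ports by $\tilde T,\tilde T'$, and put
$$\tilde{\mathcal A}=\sum_\pi\big(\omega\mu M-\omega'\mu^2\,p\otimes p'\big).$$
Constants independent of $n,\psi,\lambda$ ensure that $\|\tilde T\tilde{\mathcal A}\tilde T'-\mathcal B\|\le1/2$ and $\int\omega^2d\mu\le2$. Our run makes this choice.

Lemma 2 with $m=k-2$, applied to every entry, gives $\|U-\tilde T\|+\|U'-\tilde T'\|=o(1)$. With $m=1$ it gives
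$$\langle g,\mathbf N_\pi f\rangle=\mu(\pi)\langle g,M_\pi f\rangle+o(1)$$
whenever each of $g,f$ is either the constant $1$ or a slice of $\psi$, meaning $\psi$ as a function of one seat with everything else fixed.

The rows of $\tilde T$ and the columns of $\tilde T'$ are combinations of slices with total absolute coefficient at most $C$. Hence, placed between $\tilde T$ and $\tilde T'$, the matrix (2) agrees with $\tilde{\mathcal A}$ up to $o(1)$. The sparsification in Step 3 adds variance $O(1/n)$ to each entry of this product.

Since $r\ge2t$, each $\mathbf N_\pi$ has at most $s_0$ nonzero entries per row and column. So $\mathbf A$ has bounded entries, bounded degrees and bounded operator norm, and we conclude that
$$\|Q-\mathcal B\|\le1\le\rho/100.$$
The first term of (2) has squared Frobenius norm at most $4n$. With enough permutations, the sparsified second term has squared Frobenius norm at most $n$. Thus Lemma 3 applies. Put $h_j=U'^*\xi/\|U'^*\xi\|$.

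We have $\|\mathcal Bh_j\|\ge0.85\rho$. By (6) and (A), for $i<j$,
$$\rho\,\|\Pi(h_j-h_i)\|\ge\|\mathcal B(h_j-h_i)\|-2\rho/10\ge\rho/2 .$$
This proves (5).

It remains to make $h_j$ readable. Truncating $\xi$ at height $\ell_0$ and rounding it to multiples of $1/\ell_0$ gives $\tilde\xi$ with $\|\xi-\tilde\xi\|_1\le2/\ell_0$. The kernel $U'$ is bounded, so a constant $\ell_0$ gives $\|U'^*(\xi-\tilde\xi)\|\le\kappa/400$. For a record whose holder sits in seat $b'$, put
$$\varphi=\frac{k\,w'\,\tilde\xi(\text{player in seat }a')}{\eta\,\|U'^*\xi\|},$$
and put $\varphi=0$ on other records. Under the labeling of Step 5 this is a bounded function of the record. By (4), its mean is $e^{-\zeta}\,U'^*\tilde\xi/\|U'^*\xi\|$, which is within $1/100$ of $h_j$ for small $\eta$.

*Conclusion.* The unit ball in dimension $W_*$ contains at most $5^{W_*}$ points at mutual distance at least $1/2$. So case (S) occurs at some stage. Let $\delta$ be the smallest of the values used at the stages, which can only increase $R_{\rm BP}$. There are $(\log n)^{O(1)}$ candidates, so Hoeffding's inequality shows that validation loses only $o(1)$. ∎

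### 6.2 Proof of Corollary 1

The normalizing factor of the table tends to $1$, so the table is $2B$-bounded with probability $1-o(1)$. Take $\delta$ from Theorem 1.

Choose a rule of bounded depth whose risk on the latent variable tree is at most $R_{\rm BP}(\Psi,\alpha,\delta)+\varepsilon/2$. Use it on the tree of the realized table, where a name determines a latent variable.

Up to an arbitrarily small contribution from large trees, its risk is a finite sum, over tree shapes, of bounded V-statistics in the latent variables. The Poisson rates that appear in them converge uniformly over the players, by Hoeffding's inequality. By the law of large numbers, the risk converges to its value on the latent variable tree. Hence $R_{\rm BP}(\psi,\alpha,\delta)\le R_{\rm BP}(\Psi,\alpha,\delta)+\varepsilon$ with probability $1-o(1)$. Finally, $R_{\rm BP}(\Psi,\alpha,\delta)$ is nonincreasing in $\delta$. ∎

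### 6.3 Proof of Lemma 1

**Step 1: projections.** For each seat and outcome, view $\psi(\cdot,y)$ as an operator from functions of the other seats to functions of that seat. Its squared singular values sum to at most $B^2$. Take the leading left singular vectors of all these operators. For every $W$ this gives a projection $\Pi_W$ of rank at most $W$ that leaves a residual of operator norm at most $C/\sqrt W$ in each. Since $\mathbb E\|p\|^2\le C$, it follows that
$$\int\Big(\|(I-\Pi_W)G_\tau\|^2+\|G_\tau(I-\Pi_W)\|^2\Big)d\tau\le C/W.\tag{7}$$

**Step 2: a plateau.** We will choose $J\ge2$ large, then $N$ large, then $\delta$ small. Let $\Phi(\beta,r)=\mathbb E\|p(\cdot\mid\mathcal O^r)\|^2$ at density $\beta$. It is at most $C$. It is nondecreasing in $r$ and, by thinning, in $\beta$. Its increments are the mean squared changes of the posterior.

Telescoping along $\beta=\alpha+\eta+i\eta/N$ and $R=4J(i+2)$, for $0\le i<N$, gives a pair with
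$$\Phi(\beta+\eta/N,\,R+2J)-\Phi(\beta,\,R-2J)\le C/N.\tag{8}$$
Work at this density, and put
$$\theta_j=\int\|M^\circ\|_2^2\,d\mu_{2j+1,\,R+j}\qquad(0\le j\le J).$$

We need the following identity. Multiply a joint density $M$ by $g(x')\in[c,C]$ and renormalize by $Z=\langle p',g\rangle$. The first marginal moves by $M^\circ g/Z$, and the new covariance is
$$\frac{M^\circ(x,x')g(x')}Z-\frac{(M^\circ g)(x)\,p'(x')g(x')}{Z^2}.\tag{9}$$
In particular, its $L^1$ norm is at most $C\|M^\circ\|_1$.

**Step 3: if $(\alpha/\beta)^{2J+1}\theta_J\le c$ for a small enough $c$, then (S) holds.** Put $t=2J+2$ and $r=R-J-1$. Mark each game independently with probability $\alpha/\beta$, and regard the marks as observed. The marked component of the root is a tree of density $\alpha$.

A *branch* $e$ is a game with everything below it. Let $\mathcal O_e$ be its observation to depth $r$, where depth is counted from its parent vertex. For marked branches we define extra data recursively. Let $Z_e^0$ be empty, and let $Z_e^{i+1}$ consist of:

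- (a) the observation of the branch to depth $r+t$;
- (b) the hints at depths $1,\dots,t$;
- (c) $Z^i_{e'}$ for every marked branch $e'$ whose parent has depth $t$ and is reached through marked games.

As $i\to\infty$, these data for the root's marked branches, together with the root's own hint, contain everything that the benchmark sees.

Let $P_x$ be the law of $Z_e^i$ given $\mathcal O_e$ and the parent's name $x$. The name enters only through one factor $\psi$, so all ratios $dP_x/dP_{x'}$ are at most $B^4$. Define
$$d_i(e)=\max_{x,x'}\mathrm{KL}(P_x\|P_{x'}),\qquad D_i=\mathbb E\sum_{e\text{ marked at }o}d_i(e).$$
Conditioning on the root's name changes the last expectation by at most a factor $C$. We claim that
$$D_{i+1}\le C(\alpha/\beta)^{2J+1}\theta_J\,D_i+C_1\big(1/N+\delta+D_i^2\big),\tag{10}$$
where $C_1$ depends on $J$ but not on $N$ or $\delta$. We prove this by applying the chain rule to (a), (b) and (c).

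For (a), let $p_s$ and $\bar p_s$ be the posteriors of the children of the top game from their own subtrees, at depths $r-1$ and $r+t-1$. The likelihood ratio between two parent names is $1+O(\sum_s\|\bar p_s-p_s\|_1)$. By (8), the contribution is at most $C/N$.

The locations of the hints in (b) are independent of the names. If there is a hint, we bound the remaining divergence by $C$. This contributes at most $C_1\delta$.

Otherwise, condition on the observation $\mathcal O$ in (a). Let $e_1,\dots,e_m$ be the branches in (c), with parents $u_1,\dots,u_m$, and write $d_l=d_i(e_l)$. For each branch use $P_1$ as the reference law, and let $1+\Delta_l(x)=dP_x/dP_1$. Under the product $\mathbb E_0$ of the reference laws, the $\Delta_l$ are independent and centered. Since the ratios are bounded, $\mathbb E_0\Delta_l(x)^2\le Cd_l$ for every $x$.

Given the top name $x$, the data in (c) have density
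$$F(x)=\mathbb E\Big[\prod_l\big(1+\Delta_l(X_{u_l})\big)\,\Big|\,\mathcal O,x\Big].$$
The divergence between $x$ and $x'$ is at most $\mathbb E_0\big[(F(x)-F(x'))^2/F(x')\big]$.

Put $\epsilon_l=\mathbb E[\,|\Delta_l(X_{u_l})|\mid\mathcal O,x']\le C$. Jensen's inequality gives $F(x')\ge\exp(-C\sum_l\epsilon_l)$. So $F(x')\ge c$ unless two of the $\epsilon_l$ exceed $1/m$. That event has probability at most $Cm^4\sum_{l\ne l'}d_ld_{l'}$, and the integrand is always at most $C^{m+1}$.

It remains to bound $\mathbb E_0(F(x)-F(x'))^2$. Expand the product. Terms indexed by different subsets of $\{1,\dots,m\}$ are orthogonal, and the empty subset cancels. By Jensen's inequality, subsets of size at least two contribute at most $C^m\sum_{l\ne l'}d_ld_{l'}$.

For a singleton $l$, let $v$ be the child of the top game above $u_l$. Let $M_l$ be the joint posterior of $(X_v,X_{u_l})$ from the subtree of $v$. These vertices are at distance $2J+1$, and the subtree is observed to depth $R+J$. Conditioning on $x$ and on the rest of the branch multiplies $M_l$ by a function of $X_v$ with values in $[c,C]$. Hence the laws of $X_{u_l}$ given $x$ and given $x'$ differ by at most $C\|M_l^\circ\|_1$ in $L^1$. By Minkowski's inequality, the singleton contributes at most $C\|M_l^\circ\|_1^2d_l$.

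Altogether, uniformly in $x,x'$, the divergence of (c) is at most
$$C\sum_l\|M_l^\circ\|_1^2\,d_l+C^m\sum_{l\ne l'}d_ld_{l'}.$$
By (9), $\|M_l^\circ\|_1$ is at most $C$ times its value with $e_l$ deleted. The path from $v$ to $u_l$ is marked with probability $(\alpha/\beta)^{2J+1}$. The Mecke formula for Poisson processes now bounds the expectation of the first sum by the first term of (10).

For the second sum, condition on the named tree down to depth $t$, and suppose that it has $m'$ vertices. The $e_l$ then form a Poisson process of mass at most $Cm'$, so the Mecke formula gives the bound $e^{Cm'}D_i^2$. Averaging proves (10).

Under the hypothesis of this step, the coefficient of $D_i$ in (10) is at most $1/2$. For small $1/N+\delta$, induction from $D_0=0$ gives $D_i\le4C_1(1/N+\delta)$ for all $i$.

The conditional mutual information between $X_o$ and the extra data, given $\mathcal O^r$, is at most $D_i$. By Pinsker's inequality, these data and the root's hint move the posterior by at most $\sqrt{2D_i}+2\delta$ in expected $L^1$ norm. The expression inside (1) is $C$-Lipschitz in each posterior in $L^1$, and more information cannot increase the risk. Letting $i\to\infty$ proves (S) for large $N$ and small $\delta$.

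**Step 4: otherwise there is a large operator.** Now $\theta_J\ge c(1+\eta/\alpha)^{2J+1}$. Let $j$ maximize $\theta_j$. Since $\theta_0\le C$, for large $J$ we have $j\ge1$ and $\theta_{j-1}\le\theta_j$. Write $\mu=\mu_{2j-1,R+j-1}$.

Cut a path of length $2j+1$ at its first and last games. Its observation splits into five parts:

- the observation attached to $o$, with posterior $p_o$;
- the signature of the first game, with kernel $G$;
- a middle pattern, with kernel $M$;
- the signature of the last game, with kernel $G'$;
- the observation attached to $u$, with posterior $p_u$.

By the Mecke formula, for fixed seats, the intensity of these parts together with end names $x,x'$ is
$$\beta^2\,p_o(x)\,(GMG')(x,x')\,p_u(x')$$
relative to the product of their five measures and the uniform measure on $(x,x')$.

The kernel $GMG'$ differs from the rank-one kernel $G(p\otimes p')G'$ by $E=GM^\circ G'$. Both kernels have entries in $[B^{-2},B^2]$, and the rank-one kernel would make the end names independent. So the covariance of the end names has $L^2$ norm at most $C(\|p_o\|_\infty\|p_u\|_\infty)^3\|E\|_2$. Integrating out $p_o,p_u$ and choosing the best seats gives
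$$\int\|E\|_2^2\,d\tau\,d\mu\,d\tau'\ge c\,\theta_j .$$

Put $E_W=\Pi_WG\Pi_WM^\circ\Pi_WG'\Pi_W$. By (7),
$$\int\|E-E_W\|_2^2\le C\theta_{j-1}/W\le C\theta_j/W.$$
For a suitable constant $W\le C$, Cauchy–Schwarz therefore gives $\int\langle E_W,E\rangle\ge c\,\theta_j$.

Expand $E_W$ in an orthonormal basis of the range of $\Pi_W$. There are at most $W^4$ terms, so some basis vectors $f_1,\dots,f_4$ satisfy
$$\int\langle f_1,Gf_2\rangle\langle f_2,M^\circ f_3\rangle\langle f_3,G'f_4\rangle\,\langle f_1,Ef_4\rangle\ge c\,\theta_j .$$
Take
$$w=\langle f_1,Gf_2\rangle,\qquad\omega=\langle f_2,M^\circ f_3\rangle/\sqrt{\theta_j},\qquad w'=\langle f_3,G'f_4\rangle.$$
Then $|w|,|w'|\le B$ and $\int\omega^2d\mu\le1$. Moreover, $\rho\ge\langle f_1,\mathcal Bf_4\rangle\ge c\sqrt{\theta_j}$, which exceeds $\Gamma$ for large $J$.

Cauchy–Schwarz gives $\|\mathcal A\|\le\sqrt{\theta_j}\le C\rho$. By (7), $\|\mathcal B(I-\Pi_{W_*})\|\le C\rho/\sqrt{W_*}$. This is at most $\rho/10$ for a constant $W_*$ that does not depend on $\eta,\Gamma,\varepsilon,K$ or $J$. Set $\Pi=\Pi_{W_*}$.

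**Step 5: the operator is small on readable directions.** Let $h=\eta/N$. To the observation of depth $R+j-1$, add new games at density $h$ below the vertices of depth $2j-1$, with density-$\beta$ subtrees observed to the same total depth. This can be simulated by thinning the tree of density $\beta+h$. By (8), the mean squared change in the root's posterior is at most $C/N$.

Keep only the event that exactly one game is added, at a vertex $u$ that sits in seat $a'$. Let $\tau'$ be its signature and let $p_b$ be the posterior of its participant in seat $b'$. The intensity of this event is $h\,g(X_u)$, where $g=G'_{\tau'}p_b\in[1/B,B]$, times the probability that no other game is added.

That probability lies in $[e^{-Chm},1]$, where $m$ is the number of vertices at depth $2j-1$. Without this factor, the root's posterior would move by exactly $M^\circ g/\langle p',g\rangle$. The moment bounds therefore give
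$$c\,h\int\mathbb E\|M^\circ G'p_b\|^2\,d\mu\,d\tau'-C_1h^2\le C/N,$$
where $C_1$ does not depend on $N$. For large $N$, the integral is at most $C/\eta$.

If $s_b$ is the side symbol of the participant in seat $b'$, then $K\varphi=\mathbb E[\varphi(s_b)\,p_b]$. By Cauchy–Schwarz,
$$\|\mathcal BK\varphi\|\le C\|\varphi\|_\infty\int|\omega|\;\mathbb E\|M^\circ G'p_b\|\,d\mu\,d\tau'\le C\eta^{-1/2}\|\varphi\|_\infty .$$
This completes (A). ∎

### 6.4 Proof of Lemma 2

Delete every main game that contains a player who appears in more than $\log^2n$ main games. With probability $1-o(1)$ nothing is deleted. After the deletion, changing one game or one record changes each average by at most $(\log n)^{O(1)}/n$.

First fix a channel. Exploring the neighborhoods couples them to independent trees with failure probability $o(1)$, because each new participant equals any given player with probability at most $C/n$. By McDiarmid's inequality, each average is within $n^{-1/5}$ of its mean except with probability $\exp(-n^{0.59})$.

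Next we count channels. In (4), replace the average over $z$ by an average over $\lceil\sqrt n\rceil$ sampled tuples. By Hoeffding's inequality, some sample gives error $o(n^{-0.24})$ for all $x$ and all records. This approximation is determined by the sampled tuples and their labels. So the record laws of *all* labelings are covered by $\exp(O(\sqrt n\log n))$ balls of radius $n^{-0.24}$ in the supremum norm, with centers among these laws.

Generate the record of player $v$ by partitioning $[0,1]$ into intervals according to its law and locating an independent uniform variable $\upsilon_v$. This gives the correct joint distribution even when $\lambda$ depends on the main sample. A union bound shows that the conclusion holds for all centers and all functions at once.

For each center, a Chernoff bound shows that only $O(n^{0.76})$ of the $\upsilon_v$ lie within $O(n^{-0.24})$ of an interval endpoint. This also holds for all centers at once. Moving from a center to any law in its ball therefore changes $O(n^{0.76})$ records. Each average and each tree expectation changes by $o(1)$. ∎

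### 6.5 Proof of Lemma 3

Put $S=U'^*$ and $\Lambda=\|Q\|^2$. Divide $\mathbf H$ by $\Lambda^q$, which only rescales the iterates, and put $V=(Q^*Q/\Lambda)^q$. We first show that, with probability $1-o(1)$, the absolute row and column sums of $\mathbf H$ are $n^{o(1)}$ and
$$\|S\mathbf HS-VS\|\le n^{-0.3},\qquad\sum_{o,u}\mathbf H_{ou}^2\le2\cdot4^{-q}n,\tag{11}$$
$$\|\mathbf HS\xi\|\le C_1\|S\xi\|+o(1)\|\xi\|\quad\text{for all }\xi.\tag{12}$$

**An ideal process.** Each $\mathbf Y_i$, or its transpose, is a sum of independent weighted directed edges. Expand $(\mathbf Hf)(v)$ from the left as a sum over walks. In the *ideal* process, every visit to a vertex draws new independent Poisson edges with the same rates.

Each edge ends at a given player with probability at most $C/n$, and $\mathbf A$ has bounded degrees. Each fixed moment of the number of visited vertices is at most $C_1^q$. So the real and ideal processes can be coupled, with distinct walks ending at distinct players, except with probability $n^{-1+o(1)}$.

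In the ideal process expectations multiply. One block $\mathbf Y_4^\top\mathbf L$ has mean $Q^*Q+O(1/n)$. The expected squared weight of the edges from one given player to another is at most $C/(\eta n)$. Since $\sum\mathbf A_{ou}^2\le9n$, a block multiplies the expected total squared weight of the walks by at most $\nu=81(C/\eta)^4$. The hypothesis on $\|Q\|$ ensures that $\Lambda^2\ge4\nu$.

Let $b_j$ be the mean square, at a uniform vertex, of $j$ ideal blocks applied to $f$. Condition on the walks through the outermost block. Their continuations are independent, with a mean function of norm at most $2\Lambda^j\|f\|$. Separating variances from means gives
$$b_{j+1}\le\nu b_j+C_1\Lambda^{2j}\|f\|^2.$$
The same bound holds when the outermost block is $\mathbf L$. So the ideal mean square of the rescaled $\mathbf Hf$ is at most $C_1\|f\|^2$.

**Concentration.** Delete edges at players of degree above $\log^2n$. With probability $1-n^{-\omega(1)}$ there are none. Since $q=O(\log\log n)$, the absolute row and column sums of $\mathbf H$ are then $n^{o(1)}$. Changing one edge changes $n^{o(1)}$ entries of $\mathbf H$, each by $n^{o(1)}$.

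Apply McDiarmid's inequality to $n^{-1}\sum\mathbf H_{ou}^2$ and to every entry of the kernels $S\mathbf HS$ and $S^*\mathbf H^\top\mathbf HS$. Together with the coupling, it shows that all of them are within $n^{-0.4}$ of their ideal expectations. This proves (11) and (12). From now on fix $\mathbf H$.

**One round.** The matrix $\mathbf F_j^\top$ is a sum of $\lfloor n/\log^2n\rfloor$ independent terms and has mean $S+O(1/n)$. Write $\mathbf E_j=\mathbf F_j^\top-\mathbb E\mathbf F_j^\top$. For any $\xi$ independent of it, adding variances gives
$$\mathbb E\|\mathbf H\mathbf E_j\xi\|^2\le C\,4^{-q}(\log n)^2\|\xi\|^2,\qquad\mathbb E\|S\mathbf H\mathbf E_j\xi\|^2\le n^{-1+o(1)}\|\xi\|^2.$$
The first bound uses (11). The second uses that the kernel $S\mathbf H$ is bounded by $n^{o(1)}$.

Let $j_*=\lceil\log_2n\rceil$, and note that $4^q\ge\log^6n$. For any start independent of the $\mathbf F_j$, Markov's inequality shows that, with probability $1-o(1)$, all rounds $j<j_*$ satisfy
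$$\|S\xi_{j+1}-VS\xi_j\|\le n^{-0.2}\|\xi_j\|,\qquad\|\xi_{j+1}\|\le C_1\|S\xi_j\|+o(1)\|\xi_j\|.\tag{13}$$

**The signal survives.** Let $f$ be a top unit eigenvector of $Q^*Q$. For the analysis only, start from $\mathbf A^\top U^*Qf/\Lambda$. This vector has norm at most $C_1$, and $S$ maps it to $f$. By induction using (13), its iterates stay bounded, and $S$ maps the last one to $f+o(1)$.

So the linear functional $\xi_0\mapsto\langle f,S\xi_{j_*}\rangle$ has norm at least $1/C_1$. At the independent Gaussian start, its value is Gaussian with variance at least $1/(C_1n)$. Hence $\|\xi_{j_*}\|\ge1/n$ with probability $1-o(1)$.

**Choosing an iterate.** For the Gaussian start, let $j+2$ be the index $i\le j_*$ that maximizes $4^i\|\xi_i\|$. The maximum is at least $n$, while $\|\xi_0\|,\|\xi_1\|\le C_1$, so $j\ge0$. By maximality and the second part of (13),
$$\|S\xi_{j+1}\|\ge\frac{\|\xi_{j+2}\|}{2C_1}\ge\frac{\max(\|\xi_j\|,\|\xi_{j+1}\|)}{32\,C_1}.$$
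This is the first assertion, for $\xi=\xi_{j+1}/\|\xi_{j+1}\|$.

By the first part of (13), the component of $S\xi_{j+1}$ on eigenvalues of $Q^*Q$ below $0.9\Lambda$ has norm at most $(0.9^q\|S\|+n^{-0.2})\|\xi_j\|$. This is $o(\|S\xi_{j+1}\|)$. Since $\sqrt{0.9}>0.9$, the second assertion follows. ∎
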